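# A short proof of super-additivity for platypus and erasure channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leditzky, Leung, Siddhu, Smith and Smolin stated that the platypus channel $\mathcal M_{d+1}$ and the $d$-dimensional erasure channel have super-additive quantum capacity for each erasure probability $0<\lambda<1$, once $d$ is large enough in terms of $\lambda$. We give a short, elementary proof, with no semidefinite program and no computation of output spectra. For $\lambda>1/3$ it consists of two calculations of a few lines each. To reach every $\lambda$, we show by induction on the number of channel uses that $\mathcal Q(\mathcal M_{d+1})=O(\log^2 d/d)$. This also closes a gap in the original large-$d$ argument, which works only for $1/3<\lambda<3/5$. The spin alignment conjecture is neither assumed nor proved.

---

***Introduction.*** Two quantum channels used side by side can transmit more than the sum of what they transmit separately. Proving this for a given pair requires a good joint code, and also an upper bound on all codes for each channel alone. The upper bound is usually the harder part.

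A channel $\mathcal B$ and its complement $\mathcal B^c$ are the two marginals of an isometry from the input to a receiver and an environment. The coherent information of an input $\rho$ is $\Delta(\mathcal B,\rho)=S(\mathcal B(\rho))-S(\mathcal B^c(\rho))$, where $S(X)=-\operatorname{Tr}X\log X$ and logarithms are natural. It vanishes on pure inputs. The quantum capacity is [3]

$$
\mathcal Q(\mathcal B)=\sup_{n\ge1}\frac1n\max_\rho\Delta(\mathcal B^{\otimes n},\rho). \tag{1}
$$

Smith and Yard found two channels of zero quantum capacity whose joint capacity is positive [4]. Leditzky *et al.* [1] showed that super-additivity also occurs when a platypus channel is paired with an erasure channel, even if both have positive capacity. Their argument has three parts. The transposition bound [5] is evaluated by semidefinite programming in a companion paper [2]. The output spectra of a joint input are then computed. Finally, the resulting formula is expanded for large dimension in three regimes of $\lambda$. Wu, Zhao and Ma [6] extended the method to generalized platypus channels, for suitable erasure probabilities.

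The exact capacity of the platypus channel would follow from the spin alignment conjecture [2]. Alhejji and Knill [7] proved versions of it for classical states and for Schatten norms of integer order, and Mitra [8] proved it for three systems. To our knowledge the general case is open.

In this paper we obtain the joint rate by comparing what the receiver and the environment learn about one bit. We bound the platypus capacity directly from (1), using the Cauchy–Schwarz inequality, operator monotonicity of the logarithm, and a random basis.

***Main results.*** We prove the unconditional super-additivity statement of [1] in its full range.

**Theorem.** *For every $0<\lambda<1$ there is $d_0(\lambda)$ such that, for all $d\ge d_0(\lambda)$,*

$$
\mathcal Q(\mathcal M_{d+1}\otimes\mathcal E_{\lambda,d})>\mathcal Q(\mathcal M_{d+1})+\mathcal Q(\mathcal E_{\lambda,d}). \tag{2}
$$

The theorem follows from two estimates. First, for $d\ge4$,

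$$
\mathcal Q(\mathcal M_{d+1})\le\epsilon_d:=\frac{(2\log d+3)\log d}{d-1}. \tag{3}
$$

Second, for $d\ge2$ and $0<\lambda<1$,

$$
\mathcal Q(\mathcal M_{d+1}\otimes\mathcal E_{\lambda,d})\ge\mathcal Q(\mathcal E_{\lambda,d})+(1-\lambda)\log(1+d^{-\theta}),
\qquad
\theta:=\frac{\max\{1-2\lambda,0\}}{1-\lambda}<1. \tag{4}
$$

We prove (4) below and (3) in Sec. II of the Supplementary information.

***The platypus and erasure channels.*** Write $[\psi]=|\psi\rangle\langle\psi|$, and let $\mathbb C^d$ have basis $|1\rangle,\dots,|d\rangle$. The input $a$ and output $b$ of $\mathcal M_{d+1}$ are copies of $\mathbb C|0\rangle\oplus\mathbb C^d$. Let $P_0$ and $P_1$ project onto the two summands. The environment $c$ is $\mathbb C^d$. Up to a relabeling of basis vectors, the isometry of [1] is

$$
G|0\rangle=\frac1{\sqrt d}\sum_{j=1}^d|j\rangle_b|j\rangle_c,
\qquad
G|j\rangle=|0\rangle_b|j\rangle_c\quad(1\le j\le d).
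$$

Inputs in the range of $P_0$ reach the receiver in the range of $P_1$, and conversely. The environment receives

$$
\mathcal M_{d+1}^c(X)=\langle0|X|0\rangle\,\frac Id+P_1XP_1. \tag{5}
$$

The erasure channel on $a'=\mathbb C^d$ is $\mathcal E_{\lambda,d}(X)=(1-\lambda)X+\lambda\operatorname{Tr}(X)[e]$, with $|e\rangle\perp\mathbb C^d$. Its complement is $\mathcal E_{1-\lambda,d}$, so $\Delta(\mathcal E_{\lambda,d},\tau)=(1-2\lambda)S(\tau)$. Its capacity is [9]

$$
\mathcal Q(\mathcal E_{\lambda,d})=\max\{1-2\lambda,0\}\log d=(1-\lambda)\,\theta\log d. \tag{6}
$$

***Unconditional super-additivity of quantum capacity.*** Let $\tau$ be an input attaining (6), namely $I/d$ if $\lambda\le1/2$ and a pure state otherwise. Consider the joint input

$$
\rho=(1-w)\rho_0+w\rho_1,\qquad
\rho_0=[0]_a\otimes\tau_{a'},\qquad
\rho_1=[\phi]_{aa'}, \tag{7}
$$

where $|\phi\rangle=d^{-1/2}\sum_{j=1}^d|j\rangle|j\rangle$. For $\tau=I/d$ this is the input of [1]. For pure $\tau$ it is essentially the Smith–Yard construction [4].

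For two states $\sigma_0,\sigma_1$, define the Holevo quantity

$$
\chi(\sigma_0,\sigma_1)=S\big((1-w)\sigma_0+w\sigma_1\big)-(1-w)S(\sigma_0)-wS(\sigma_1).
$$

It is at most the binary entropy $h(w)$, with equality for orthogonal states. Let $\chi_B$ and $\chi_E$ be its values on the images of $\rho_0,\rho_1$ at the receiver and at the environment. The product state $\rho_0$ has coherent information $\Delta(\mathcal E_{\lambda,d},\tau)$, and the pure state $\rho_1$ has none. Hence

$$
\Delta(\mathcal M_{d+1}\otimes\mathcal E_{\lambda,d},\rho)=(1-w)\Delta(\mathcal E_{\lambda,d},\tau)+\chi_B-\chi_E. \tag{8}
$$

The receiver's two states are orthogonal on $b$, so $\chi_B=h(w)$. By (5), both inputs leave $c$ in the state $I/d$. The environment's two states are therefore

$$
\lambda\,\omega_k\ \oplus\ (1-\lambda)\frac Id\otimes[e],
\qquad
\omega_k=(\mathcal M_{d+1}^c\otimes\mathrm{id})(\rho_k).
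$$

Only the first block depends on $k$, so $\chi_E=\lambda\chi(\omega_0,\omega_1)\le\lambda h(w)$. With (6), this gives

$$
\Delta(\mathcal M_{d+1}\otimes\mathcal E_{\lambda,d},\rho)\ge\mathcal Q(\mathcal E_{\lambda,d})+(1-\lambda)\big[h(w)-w\theta\log d\big].
$$

At $w=1/(1+d^\theta)$ the bracket equals $\log(1+d^{-\theta})$, which proves (4).

Since $\theta<1$, we have $\epsilon_d=o(d^{-\theta})$. Thus (3) and (4) give, for all sufficiently large $d$,

$$
\mathcal Q(\mathcal M_{d+1})\le\epsilon_d<(1-\lambda)\log(1+d^{-\theta})\le\mathcal Q(\mathcal M_{d+1}\otimes\mathcal E_{\lambda,d})-\mathcal Q(\mathcal E_{\lambda,d}).
$$

This proves the theorem. ∎

***A shortcut for $\lambda>1/3$.*** In this range $\theta<1/2$, so we may replace (3) by the bound of [2],

$$
\mathcal Q(\mathcal M_{d+1})\le\log(1+d^{-1/2}). \tag{9}
$$

This bound needs no semidefinite program. Let $\mathcal T$ be transposition and $Z=P_0-P_1$. From $G$ one reads off

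$$
\mathcal T\circ\mathcal M_{d+1}(X)=\Big[\operatorname{Tr}(P_0X)\frac{P_1}{d}+\operatorname{Tr}(P_1X)P_0\Big]+\frac{X-ZXZ}{2\sqrt d}.
$$

The bracket, the identity map and conjugation by $Z$ are channels, so each has diamond norm $1$. The triangle inequality and the transposition bound $\mathcal Q(\mathcal B)\le\log\|\mathcal T\circ\mathcal B\|_\diamond$ [5] now give (9).

***Discussion.*** The two short calculations behind (4) and (9) already cover more erasure probabilities than the argument of [1]. That argument chooses $w$ depending on $d$ and neglects a remainder of order $d^{-1/2}$. Outside $1/3<\lambda<3/5$, the remainder exceeds the gain for large $d$; see Sec. III below. Taking $\tau$ pure repairs this for $\lambda\ge3/5$. The induction behind (3) is needed only for $\lambda\le1/3$, although it applies to all $\lambda$. The numerical results of [1] are unaffected.

For every fixed $1/2\le\lambda<1$, the joint capacity is at least $1-\lambda$ qubits per use, while the sum of the separate capacities tends to zero as $d\to\infty$. The "near-super-activation" found in [1] at $\lambda=1/2$ therefore holds on this whole interval.

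The bound (3) is designed for large $d$, and (9) is better in small dimensions. We have not revisited the results of [1] on qutrit channels or those conditional on spin alignment.

---

# Supplementary information

Section I lists the standard facts we use, and Sec. II proves (3). Section III compares our estimates with those of [1] and is not needed for the theorem.

## I. Preliminaries

### A. Entropy

We use $S(X)=-\operatorname{Tr}X\log X$ for positive operators of any trace. Concavity of the entropy then reads

$$
S(X+Y)\ge S(X)+S(Y)-g(\operatorname{Tr}X,\operatorname{Tr}Y), \tag{10}
$$

where $g(\alpha,\beta)=(\alpha+\beta)\log(\alpha+\beta)-\alpha\log\alpha-\beta\log\beta$ is increasing in each variable.

Along a smooth path of positive definite operators, $\frac{d}{dt}S(X_t)=-\operatorname{Tr}\dot X_t(\log X_t+I)$.

Suppose a state has weights $p_x$ on the summands of an orthogonal decomposition, and these summands have dimensions $D_x$. Then its entropy is at most $\sum_xp_x\log(D_x/p_x)$.

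### B. Operator inequalities

The logarithm is operator monotone: $0<X\le Y$ implies $\log X\le\log Y$ [10].

We also use the weighted pinching inequality [11]. If $L\ge0$, the projectors $\Pi_j$ sum to $I$, and the numbers $r_j>0$ sum to $1$, then

$$
L\le\sum_jr_j^{-1}\,\Pi_jL\Pi_j. \tag{11}
$$

Indeed, for every vector $v$, Cauchy–Schwarz gives

$$
\|L^{1/2}v\|^2\le\Big(\sum_j\|L^{1/2}\Pi_jv\|\Big)^2\le\sum_jr_j^{-1}\|L^{1/2}\Pi_jv\|^2.
$$

### C. Random vectors

The squared moduli of the coordinates of a uniformly random unit vector $u\in\mathbb C^d$ are uniform on the probability simplex. Hence, for a fixed unit vector $v$ and $0<\delta<1$,

$$
\Pr\big[|\langle u|v\rangle|^2>\delta\big]=(1-\delta)^{d-1}. \tag{12}
$$

## II. Upper bound on the quantum capacity of $\mathcal M_{d+1}$

We measure the environment's systems one at a time and show that each accounts for at most $\epsilon_d$ of coherent information. The reduction in Sec. II A follows [2]. Site-by-site arguments for spin alignment appear in [7, 8]. In particular, Lemma 3 of [8] uses the splitting of Sec. II B and finds one vector that preserves the weights of up to three terms exactly. We allow any number of terms, at a small loss.

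Fix $d\ge4$ and set $\delta=2\log d/(d-1)$. Then

$$
0<\delta<1,\qquad 1+1/\delta\le d,\qquad(1-\delta)^{d-1}\le d^{-2},\qquad\epsilon_d=\delta\big(\log d+\tfrac32\big).
$$

### A. Reduction to an entropy inequality

Call a family $R_\bullet=(R_x)_{x\in\{0,1\}^n}$ of positive definite operators on $(\mathbb C^d)^{\otimes n}$ *admissible* if each $R_x$ acts as the identity on the factors $i$ with $x_i=0$. Let $z(x)$ count those factors, and put $p_x=\operatorname{Tr}R_x$. Define

$$
B(R_\bullet)=\sum_xp_x\log\frac{d^{z(x)}}{p_x},
\qquad
F(R_\bullet)=B(R_\bullet)-S\Big(\sum_xR_x\Big).
$$

We will show that every admissible family satisfies

$$
F(R_\bullet)\le n\,\epsilon_d\sum_xp_x. \tag{13}
$$

To deduce (3), let $\rho$ be a full-rank input to $n$ channel uses. Put $P_x=P_{x_1}\otimes\dots\otimes P_{x_n}$ and $R_x=(\mathcal M_{d+1}^c)^{\otimes n}(P_x\rho P_x)$. By (5), this family is admissible and its sum is the environment's state.

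The receiver's state has weight $p_x$ on the range of $P_{1-x_1}\otimes\dots\otimes P_{1-x_n}$, which has dimension $d^{z(x)}$. Its entropy is therefore at most $B(R_\bullet)$, and

$$
\Delta(\mathcal M_{d+1}^{\otimes n},\rho)\le F(R_\bullet)\le n\epsilon_d.
$$

Continuity extends this to every input, and (1) gives (3).

### B. Measuring one system

We prove (13) by induction on $n$. For $n=0$ both sides vanish. Let $n\ge1$. Since $F(\alpha R_\bullet)=\alpha F(R_\bullet)$ for $\alpha>0$, we may assume $\sum_xp_x=1$.

For $y\in\{0,1\}^{n-1}$ write $R_{0y}=I\otimes K_y$ and $R_{1y}=L_y$. Take an orthonormal basis $u_1,\dots,u_d$ of the first factor, to be chosen in Sec. II C, and set

$$
L_y^j=(\langle u_j|\otimes I)L_y(|u_j\rangle\otimes I),
\qquad
\ell_y=\operatorname{Tr}L_y,
\qquad
r_{yj}=\frac{\operatorname{Tr}L_y^j}{\ell_y}.
$$

For each $y$, the numbers $r_{yj}$ are positive and sum to $1$. The families $K_\bullet$ and $L^j_\bullet$ are admissible on $n-1$ factors. Let $K$, $L$ and $L^j$ denote the sums over $y$, so that

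$$
\sum_xR_x=I\otimes K+L,
\qquad
d\operatorname{Tr}K+\sum_j\operatorname{Tr}L^j=1. \tag{14}
$$

Substituting $p_{0y}=d\operatorname{Tr}K_y$ and $\operatorname{Tr}L_y^j=\ell_yr_{yj}$ into the definition of $B$ gives

$$
B(R_\bullet)=d\,B(K_\bullet)+\sum_jB(L^j_\bullet)+\sum_{y,j}\ell_yr_{yj}\log r_{yj}. \tag{15}
$$

We claim that the entropy obeys nearly the same recursion. With $m_{yj}=\min\{r_{yj},\delta\}$,

$$
S(I\otimes K+L)\ge d\,S(K)+\sum_jS(L^j)+\sum_{y,j}\ell_yr_{yj}\log m_{yj}-g(\delta,1). \tag{16}
$$

To prove this, compare the positive definite operators

$$
X_t=I\otimes K+tL,
\qquad
Y_t=\sum_j[u_j]\otimes(\delta K+tL^j),
\qquad 0\le t\le1.
$$

Fix $y$ and apply (11) to the whole operator $L$, with weights $r_{yj}$:

$$
X_t\le\sum_j[u_j]\otimes\Big(K+\frac{tL^j}{r_{yj}}\Big)\le\sum_j[u_j]\otimes\frac{\delta K+tL^j}{m_{yj}}.
$$

Taking logarithms gives, for every $y$,

$$
\log Y_t-\log X_t\ge\sum_j(\log m_{yj})\,[u_j]\otimes I.
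$$

Now $\dot Y_t$ is the block-diagonal part of $\dot X_t=L$, and $\log Y_t$ is block diagonal. Consequently

$$
\frac{d}{dt}\big[S(X_t)-S(Y_t)\big]
=\sum_y\operatorname{Tr}L_y(\log Y_t-\log X_t)
\ge\sum_{y,j}\ell_yr_{yj}\log m_{yj}.
$$

Integrating over $[0,1]$ yields

$$
S(X_1)\ge S(X_0)+S(Y_1)-S(Y_0)+\sum_{y,j}\ell_yr_{yj}\log m_{yj}.
$$

Here $S(X_0)=d\,S(K)$. By (14), $\operatorname{Tr}Y_0\le\delta$ and $\operatorname{Tr}(Y_1-Y_0)\le1$. So (10) gives $S(Y_1)-S(Y_0)\ge\sum_jS(L^j)-g(\delta,1)$, and (16) follows.

Subtract (16) from (15), and apply the induction hypothesis to $K_\bullet$ and each $L^j_\bullet$. By (14),

$$
F(R_\bullet)\le(n-1)\epsilon_d+g(\delta,1)+\sum_{y,j}\ell_y\,\varphi(r_{yj}),
\qquad
\varphi(r):=\max\Big\{0,\ r\log\frac r\delta\Big\}. \tag{17}
$$

### C. Averaging over the basis

Inequality (17) holds for every basis, so we may average it over a Haar-random one. We have $r_{yj}=\langle u_j|\sigma_y|u_j\rangle$, where $\sigma_y$ is the marginal of $L_y/\ell_y$ on the first factor. Since $\varphi$ is convex, it suffices to bound $\mathbb E\,\varphi(r_{yj})$ when $\sigma_y$ is pure.

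The function $\varphi$ vanishes on $[0,\delta]$ and is at most $\log(1/\delta)\le\log d$ on $[0,1]$. By (12), $\mathbb E\,\varphi(r_{yj})\le d^{-2}\log d$. Since $\sum_y\ell_y\le1$,

$$
\mathbb E\sum_{y,j}\ell_y\,\varphi(r_{yj})\le\frac{\log d}{d}\le\frac\delta2.
$$

Also,

$$
g(\delta,1)=\log(1+\delta)+\delta\log(1+1/\delta)\le\delta(1+\log d).
$$

These two bounds sum to $\epsilon_d$, so (17) gives $F(R_\bullet)\le n\epsilon_d$. This completes the induction and proves (3). ∎

## III. Comparison with the original estimate

Reference [1] uses the input (7) with $\tau=I/d$ for every $\lambda$. In that case $\omega_0=I/d^2$ and $\omega_1$ is pure, so $\chi(\omega_0,\omega_1)=h(w)-g\big((1-w)/d^2,w\big)$. Equation (8) then recovers the exact formula of [1]:

$$
\Delta=(1-w)(1-2\lambda)\log d+(1-\lambda)h(w)+\lambda\,g\Big(\frac{1-w}{d^2},w\Big). \tag{18}
$$

Together, (6), (9) and (18) are the criterion that [1] evaluates numerically. All unconditional finite-dimensional instances of (2) found there thus follow from the calculations above. For example, $d=4$ and $\lambda=w=1/2$ give $\Delta>0.4059>\log(3/2)$.

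For large $d$, the last term of (18) is $O(d^{-2}\log d)$, uniformly in $w$. Put $\kappa=|1-2\lambda|/(1-\lambda)$. We use $\max_w[h(w)-w\kappa\log d]=\log(1+d^{-\kappa})$, exchanging $w$ and $1-w$ when $\lambda>1/2$, and obtain

$$
\max_w\Delta-\mathcal Q(\mathcal E_{\lambda,d})=(1-\lambda)\log(1+d^{-\kappa})+O(d^{-2}\log d).
$$

For fixed $0<\lambda<1$ and all large $d$, this exceeds the bound (9) if $\kappa<1/2$ and falls below it if $\kappa\ge1/2$. The input and upper bound of [1] therefore certify (2) for large $d$ exactly when $1/3<\lambda<3/5$.
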